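# SHORT CONVERGENCE PROOFS FOR SUCCESSIVE LINEARIZATION METHODS IN NONLINEAR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short and mutually independent proofs of the two global convergence theorems of Kanzow, Nagel and Fukushima for nonlinear semidefinite programs with continuously differentiable data. For their method with a fixed penalty parameter, one chain of inequalities shows that every accumulation point is stationary for the penalized problem. For their method with a penalty update, we show that, if the trial steps tend to zero, every accumulation point satisfying the extended Mangasarian-Fromovitz condition is stationary for the original program. This removes two of the four original assumptions. An example shows that the assumption on the trial steps cannot be removed.

**Key Words.** Nonlinear semidefinite programs, successive linearization, exact penalty function, global convergence.

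## 1 Introduction

This note is concerned with the program

$$\min_{X\in\mathcal S^{n\times n}} f(X)\quad\text{s.t.}\quad g(X)\le 0,\ X\succeq 0, \tag{1}$$

where $\mathcal S^{n\times n}$ is the space of real symmetric $n\times n$ matrices, and $f:\mathcal S^{n\times n}\to\mathbb R$ and $g:\mathcal S^{n\times n}\to\mathbb R^m$ are continuously differentiable. No further smoothness is assumed.

Kanzow, Nagel and Fukushima [5] proposed two successive linearization methods for (1). (A journal version is [6]; all numbering and assumptions quoted here refer to [5].) Their main convergence result [5, Theorem 3.4] treats a fixed penalty parameter. Its proof uses three lemmas: one passes to the limit in the optimality conditions of the subproblems, one bounds the regularization parameter along subsequences, and one shows that infinitely many steps are accepted. Their second theorem [5, Theorem 4.4] treats an automatically updated penalty parameter. It is reduced to the first by showing that, under four assumptions, this parameter is eventually constant.

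Related methods have been studied extensively. Lewis and Wright [7] analyze an almost identical iteration for general composite functions. Closest to our setting of merely continuous derivatives are the analyses of the proximal gradient method by Kanzow and Mehlitz [4] and of the projected gradient method by Olikier and Waldspurger [8]. Both allow a nonconvex nonsmooth term or feasible set, but neither linearizes a function inside a nonsmooth term. The proof in [4] shows in turn that backtracking is finite, that the steps vanish and that the scaled steps vanish, and then takes a limit in the optimality conditions. The proof in [8] bounds the number of backtracking steps near a nonstationary point and combines this with a separate result on vanishing steps.

Our proof of the first theorem compares the solution of the subproblem with a single competitor. The resulting chain of inequalities, (12) below, replaces all three lemmas of [5]. It requires no multipliers at the iterates, no extraction of subsequences and no proof that the steps vanish. The ingredients are classical. Bounding a model decrease by scaling a step and using convexity is the Cauchy-type argument of Yuan [10] and Cartis, Gould and Toint [3]. Excluding an accumulation point by a locally uniform decrease is the principle behind Polak's algorithm models [9]. A predicted decrease proportional to the step length is also used in [5, 8]. Our contribution is to obtain everything from one comparison.

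For the second theorem we do not try to bound the penalty parameter. Instead, we look at the iterations immediately after a reset of the regularization parameter, whether or not their steps are accepted. There the usual normalization of multipliers, also used in [5], gives the conclusion directly. This proof needs neither the first theorem nor any descent property, and it dispenses with both boundedness assumptions of [5]. Results without boundedness assumptions were obtained for a different method by Auslender [1].

To define stationarity, consider the following conditions on $X^*\succeq0$ and $\lambda^*\in\mathbb R^m_+$:

$$U^*:=Df(X^*)+\sum_{i=1}^m\lambda_i^*Dg_i(X^*)\succeq0,\qquad \langle U^*,X^*\rangle=0,\qquad \lambda_i^*=0\ \text{ if } g_i(X^*)<0. \tag{2}$$

A matrix $X^*\succeq 0$ is a *stationary point of* (1) if $g(X^*)\le0$ and (2) holds for some $\lambda^*\ge0$. It is a *stationary point of the penalized problem*

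$$\min_{X\succeq0}\ p_\alpha(X):=f(X)+\alpha\sum_{i=1}^m\max\{0,g_i(X)\}, \tag{3}$$

where $\alpha>0$, if (2) holds for some $\lambda^*\in[0,\alpha]^m$ such that $\lambda_i^*=\alpha$ whenever $g_i(X^*)>0$. These are the Karush-Kuhn-Tucker (KKT) systems (2) and (5) of [5]. The auxiliary variables of the latter are $\xi_i^*=\max\{0,g_i(X^*)\}$ and $\mu_i^*=\alpha-\lambda_i^*$.

Section 2 recalls the basic method and some elementary facts. The two theorems are proved in Sections 3 and 4, and Section 5 contains closing comments.

Throughout, $\langle A,B\rangle:=\operatorname{trace}(AB^T)$, the norm is the Frobenius or Euclidean norm, and $Df(X),Dg_i(X)\in\mathcal S^{n\times n}$ are the corresponding gradients. We write $\operatorname{mid}(a,t,b)$ for the point of $[a,b]$ nearest to $t$.

## 2 Successive Linearization Method

For $X,S\in\mathcal S^{n\times n}$, the linearized constraints and the model of $p_\alpha(X+S)$ are

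$$\ell_i(X,S):=g_i(X)+\langle Dg_i(X),S\rangle,\qquad \Phi_\alpha(X,S):=f(X)+\langle Df(X),S\rangle+\alpha\sum_{i=1}^m\max\{0,\ell_i(X,S)\}.$$

The predicted reduction and the model error are

$$\pi_\alpha(X,S):=p_\alpha(X)-\Phi_\alpha(X,S),\qquad e_\alpha(X,S):=p_\alpha(X+S)-\Phi_\alpha(X,S).$$

The function $\pi_\alpha$ is continuous, is concave in $S$, and vanishes for $S=0$. The following method is [5, Algorithm 2.1].

**Algorithm 2.1** *(Fixed Penalty Parameter)*

(S.0) Fix $\alpha>0$, $0<\rho_1<\rho_2<1$, $0<\sigma_1<1<\sigma_2$ and $0<c_{\min}\le c_0\le c_{\max}$. Start with $X^0\succeq0$ and $k:=0$.

(S.1) Let $\Delta X^k$ be the minimizer of the strongly convex problem

$$\min_S\ \frac{c_k}{2}\|S\|^2+\Phi_\alpha(X^k,S)\quad\text{s.t.}\quad X^k+S\succeq0. \tag{4}$$

Terminate if $\Delta X^k=0$.

(S.2) Put $\pi_k:=\pi_\alpha(X^k,\Delta X^k)$ and $r_k:=\big(p_\alpha(X^k)-p_\alpha(X^k+\Delta X^k)\big)/\pi_k$. For $r_k\ge\rho_1$ (a *successful* iteration), let $X^{k+1}:=X^k+\Delta X^k$. For $r_k<\rho_1$ (an *unsuccessful* iteration), let $X^{k+1}:=X^k$.

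(S.3) Put

$$c_{k+1}:=\begin{cases}\sigma_2c_k,& r_k<\rho_1,\\ \operatorname{mid}(c_{\min},c_k,c_{\max}),&\rho_1\le r_k<\rho_2,\\ \operatorname{mid}(c_{\min},\sigma_1c_k,c_{\max}),& r_k\ge\rho_2.\end{cases}$$

(S.4) Increase $k$ by one and return to (S.1).

We always have $X^k\succeq0$ and $c_k\ge c_{\min}$. Comparing $\Delta X^k$ with $S=0$ in (4) gives

$$\pi_k\ge\frac{c_k}{2}\|\Delta X^k\|^2. \tag{5}$$

Hence $r_k$ is well-defined and $\{p_\alpha(X^k)\}$ is nonincreasing. Since $1-r_k=e_\alpha(X^k,\Delta X^k)/\pi_k$,

$$\text{iteration $k$ is successful}\iff e_\alpha(X^k,\Delta X^k)\le(1-\rho_1)\pi_k. \tag{6}$$

We divide the indices into blocks of consecutive integers, called *runs*, by putting $k$ and $k+1$ in the same run exactly when iteration $k$ is unsuccessful. Within a run, $X^k$ is constant, while $c_k$ starts in $[c_{\min},c_{\max}]$ and is multiplied by $\sigma_2$ from each index to the next.

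Because $t\mapsto\max\{0,t\}$ is Lipschitz continuous with constant one, we have

$$\pi_\alpha(X,S)\le\Big(\|Df(X)\|+\alpha\sum_{i=1}^m\|Dg_i(X)\|\Big)\|S\|. \tag{7}$$

For the same reason, $|e_\alpha(X,S)|$ is at most the absolute linearization error of $f$ plus $\alpha$ times the sum of those of the $g_i$. By the mean value theorem, the error for $h\in\{f,g_1,\dots,g_m\}$ equals $\langle Dh(X+\theta S)-Dh(X),S\rangle$ with some $\theta\in(0,1)$. Thus, for every $X^*$,

$$e_\alpha(X,S)=o(\|S\|)\quad\text{as }(X,S)\to(X^*,0). \tag{8}$$

Beyond calculus, we quote only the KKT theorem for convex programs [2, Section 5.9], which is also used in [5]. It states that a minimizer of a differentiable convex function, subject to finitely many affine scalar and matrix inequalities, admits Lagrange multipliers if some point satisfies all these inequalities strictly. Here it takes the following form.

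**Lemma 2.2** *Let $X\succeq0$, $\alpha>0$ and $c\ge0$, and let $S$ minimize $\frac c2\|S\|^2+\Phi_\alpha(X,S)$ subject to $X+S\succeq0$. Then there is a $\lambda\in[0,\alpha]^m$ with*

$$\begin{gathered}U:=cS+Df(X)+\sum_{i=1}^m\lambda_iDg_i(X)\succeq0,\qquad\langle U,X+S\rangle=0,\\ \lambda_i=0\ \text{ if }\ell_i(X,S)<0,\qquad\lambda_i=\alpha\ \text{ if }\ell_i(X,S)>0.\end{gathered} \tag{9}$$

*In particular, if $S=0$ is a minimizer, then $X$ is a stationary point of* (3).

**Proof.** Replace each maximum in $\Phi_\alpha$ by a variable $\xi_i$ subject to $\xi_i\ge0$ and $\xi_i\ge\ell_i(X,S)$. The new program is strictly feasible (take $S=I$ and large $\xi_i$). Its multipliers $\mu_i,\lambda_i\ge0$ and $U$ satisfy the first line of (9), together with $\mu_i+\lambda_i=\alpha$ and $\mu_i\xi_i=\lambda_i(\xi_i-\ell_i(X,S))=0$. These relations give the second line. □

## 3 Convergence Analysis

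If Algorithm 2.1 terminates, its last iterate is stationary for (3) by Lemma 2.2. The other case is the subject of [5, Theorem 3.4], which we now prove.

**Theorem 3.1** *If Algorithm 2.1 generates an infinite sequence $\{X^k\}$, then each accumulation point $X^*$ is a stationary point of* (3).

**Proof.** Suppose that $X^*$ is not stationary. Since $X^*\succeq0$, Lemma 2.2 with $c=0$ shows that $\pi_\alpha(X^*,Y-X^*)>0$ for some $Y\succeq0$. Choose $\gamma\in(0,c_{\min}]$ so small that

$$\pi_\alpha(X,Y-X)-\frac\gamma2\|Y-X\|^2>\frac\gamma2 \tag{10}$$

holds at $X=X^*$. By continuity, (7) and (8), there are constants $L,\varepsilon>0$ and a ball $B$ around $X^*$ such that every $X\in B$ satisfies (10) and

$$\pi_\alpha(X,S)\le L\|S\|\ \text{ for all }S,\qquad e_\alpha(X,S)\le(1-\rho_1)\gamma\|S\|\ \text{ for }\|S\|\le\varepsilon. \tag{11}$$

Let $X^k\in B$ and $t:=\gamma/c_k\in(0,1]$. The step $t(Y-X^k)$ is feasible for (4). The optimality of $\Delta X^k$, the concavity of $\pi_\alpha(X^k,\cdot)$ and (10) therefore give

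$$\pi_k-\frac{c_k}2\|\Delta X^k\|^2\ \ge\ t\,\pi_\alpha(X^k,Y-X^k)-\frac{t\gamma}{2}\|Y-X^k\|^2\ \ge\ \frac{t\gamma}2=\frac{\gamma^2}{2c_k}.$$

With (11) and the arithmetic-geometric mean inequality, we obtain

$$L\|\Delta X^k\|\ \ge\ \pi_k\ \ge\ \frac{c_k}2\|\Delta X^k\|^2+\frac{\gamma^2}{2c_k}\ \ge\ \gamma\|\Delta X^k\|. \tag{12}$$

If $c_k\ge C:=\max\{c_{\max},2L/\varepsilon\}$, then (12) yields $\|\Delta X^k\|\le2L/c_k\le\varepsilon$. Hence $e_\alpha(X^k,\Delta X^k)\le(1-\rho_1)\gamma\|\Delta X^k\|\le(1-\rho_1)\pi_k$, and the iteration is successful by (6).

A run whose iterate lies in $B$ starts with $c_k\le C$ and, as just shown, continues only while $c_k<C$. It therefore ends with a successful iteration $k$ for which $c_k\le\sigma_2C$. By (12), this iteration reduces $p_\alpha$ by at least

$$\rho_1\pi_k\ge\frac{\rho_1\gamma^2}{2\sigma_2C}.$$

Since these runs are finite and $X^k\in B$ for infinitely many $k$, there are infinitely many of them. Thus the nonincreasing sequence $\{p_\alpha(X^k)\}$ tends to $-\infty$. This is impossible, because it accumulates at $p_\alpha(X^*)$. □

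## 4 Feasibility Issues

A stationary point of (3) may violate the constraint $g(X)\le0$. The next method, which is [5, Algorithm 4.1], raises the penalty parameter whenever the trial step violates a linearized constraint.

**Algorithm 4.1** *(Updated Penalty Parameter)*

(S.0) Fix $\alpha_0>0$ and $\delta>0$, and initialize the other data as in Algorithm 2.1.

(S.1) Let $\Delta X^k$ be the minimizer of (4) with $\alpha=\alpha_k$.

(S.2) If $\ell_i(X^k,\Delta X^k)>0$ for some $i$ (an *infeasible* iteration), put $X^{k+1}:=X^k$, $\alpha_{k+1}:=\alpha_k+\delta$ and $c_{k+1}:=\operatorname{mid}(c_{\min},c_k,c_{\max})$, and skip to (S.4).

(S.3) Terminate if $\Delta X^k=0$. Otherwise obtain $X^{k+1}$ and $c_{k+1}$ from (S.2) and (S.3) of Algorithm 2.1 with $\alpha=\alpha_k$, and put $\alpha_{k+1}:=\alpha_k$.

(S.4) Increase $k$ by one and return to (S.1).

An infeasible iteration counts as neither successful nor unsuccessful, so it ends its run. The description of runs in Section 2 remains valid, and $\alpha_k$ is constant within each run. Relations (5) and (6) hold with $\alpha=\alpha_k$ whenever $r_k$ is computed.

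In [5, Theorem 4.4], all accumulation points are shown to be stationary for (1) under the following assumptions, the last being imposed at every accumulation point $X^*$.

**(A.1)** $\sup_k\|X^k\|<\infty$.

**(A.2)** $\sup_k c_k\|\Delta X^k\|<\infty$.

**(A.3)** $\Delta X^k\to0$.

**(A.4)** The only vector $\lambda\in\mathbb R^m_+$ satisfying

$$U:=\sum_{i=1}^m\lambda_iDg_i(X^*)\succeq0,\qquad\langle U,X^*\rangle=0,\qquad\lambda_i=0\ \text{ if }g_i(X^*)<0$$

is $\lambda=0$.

Assumption (A.4) is the extended Mangasarian-Fromovitz condition. In [5] the indices with $g_i(X^*)<0$ are left out of the sum, and that formulation implies the one above. The next result contains [5, Theorem 4.4] and uses neither (A.1) nor (A.2).

**Theorem 4.2** *Suppose that Algorithm 4.1 generates an infinite sequence $\{X^k\}$ and that* (A.3) *holds. Then each accumulation point $X^*$ satisfying* (A.4) *is a stationary point of* (1).

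**Proof.** We first find an infinite index set $K$ with

$$X^k\to X^*\quad\text{and}\quad c_k\Delta X^k\to0\qquad(k\to\infty,\ k\in K). \tag{13}$$

If all runs are finite, take a subsequence converging to $X^*$ and replace each index by the first index of its run. The iterates are unchanged, the indices still tend to infinity, and now $c_k\le c_{\max}$. So (13) follows from (A.3).

If some run is infinite, let $K$ be that run. On $K$ we have $X^k=X^*$, the penalty parameter has a constant value $\alpha$, and all iterations are unsuccessful. Hence (5), (6), (8) and (A.3) give

$$(1-\rho_1)\frac{c_k}2\|\Delta X^k\|^2<e_\alpha(X^*,\Delta X^k)=o(\|\Delta X^k\|),$$

and (13) follows again.

Now let $\lambda^k,U^k$ be the multipliers of Lemma 2.2 for the $k$th subproblem, and let $k\to\infty$ in $K$. Since $\ell_i(X^k,\Delta X^k)\to g_i(X^*)$, we eventually have $\lambda_i^k=0$ for all $i$ with $g_i(X^*)<0$. The sequence $\{\lambda^k\}_{k\in K}$ is bounded. Otherwise, dividing the first line of (9) by $\|\lambda^k\|$ and passing to a subsequence with $\|\lambda^k\|\to\infty$ and $\lambda^k/\|\lambda^k\|\to\lambda$ would produce a unit vector $\lambda$ that violates (A.4). So $\{\lambda^k\}_{k\in K}$ has an accumulation point $\lambda^*\ge0$, and (9), (13) and (A.3) give (2).

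Finally, an infeasible iteration $k$ has $\lambda_i^k=\alpha_k$ for some $i$ by (9), and it raises the penalty parameter by $\delta$. As $\{\lambda^k\}_{k\in K}$ is bounded, $K$ contains only finitely many such iterations. Thus $\ell_i(X^k,\Delta X^k)\le0$ for all $i$ and all large $k\in K$, and $g(X^*)\le0$ follows in the limit. □

The remaining assumption on the iterates cannot be omitted.

**Example 4.3** Let $n=m=1$, $f(x):=0$, $g(x):=1-2e^{-x}$ and $X^0:=2$. The feasible set of (1) is $[0,\ln2]$. Assumption (A.4) holds at every $x\ge0$. Indeed, it is trivial when $g(x)<0$, and otherwise $x>0$ forces $U=\lambda g'(x)=0$, so that $\lambda=0$. Every step with $2+S\ge0$ satisfies

$$g(2)+g'(2)S\ge1-6e^{-2}>0.$$

Hence all iterations of Algorithm 4.1 are infeasible, and

$$X^k=2,\qquad c_k=c_0,\qquad\Delta X^k=\max\{-2,\,-\alpha_kg'(2)/c_0\}.$$

Thus (A.1), (A.2) and (A.4) hold, but the limit $X^*=2$ is not even feasible.

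## 5 Final Remarks

Both proofs exploit the fact that every run starts with $c_k\le c_{\max}$. In Theorem 3.1 this turns (12) into a fixed decrease per run near a nonstationary point. In Theorem 4.2 it turns $\Delta X^k\to0$ into $c_k\Delta X^k\to0$ at the first indices of the runs.

The authors of [5] close with the wish to weaken (A.2) and (A.3). For the stationarity of accumulation points, Theorem 4.2 shows that (A.2) can be deleted together with (A.1), and Example 4.3 shows that (A.3) cannot.

Theorem 4.2 does not assert that $\alpha_k$ is eventually constant. Under all four assumptions, however, this further conclusion of [5] follows from the same proof. The bound on the multipliers uses only that $c_k\Delta X^k$ is bounded, so by (A.2) it applies to every convergent subsequence of $\{X^k\}$. No such subsequence can then contain infinitely many infeasible iterations, and by (A.1) there are only finitely many in total.
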